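# Minimal Time Functions with No Subgradient outside a Closed Convex Graph in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ and $F$ be real Banach spaces, $\Omega\subset F$ a nonempty closed bounded convex set, and $M:E\rightrightarrows F$ a mapping with closed convex graph and possibly empty values. Suppose that the minimal time function $\mathcal T_{M,\Omega}$ is finite somewhere outside $\operatorname{gph}M$. We ask whether it must have a subgradient at even one point outside $\operatorname{gph}M$. When $E$ is infinite dimensional or $\Omega$ is symmetric, we prove that this holds for all $M$ exactly when $\Omega$ is weakly compact or $\dim E+\operatorname{codim}\operatorname{span}\Omega<\infty$. The counterexamples are closed convex processes. If $\Omega$ is also separable, they can be chosen so that $\mathcal T_{M,\Omega}$ is lower semicontinuous at no point of its domain outside the graph. As an application, a Banach space is nonreflexive if and only if it carries a nontrivial countable system of homogeneous linear inequalities whose best approximation problem has a duality gap at every infeasible point.

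## 1. Introduction

Let $E$ and $F$ be real Banach spaces and let $\Omega\subset F$ be nonempty, closed, bounded, and convex. Consider a mapping $M:E\rightrightarrows F$ with nonempty closed convex graph; some of its values may be empty. Its minimal time function is
$$\mathcal T_{M,\Omega}(x,y):=\inf\{t\ge0: M(x)\cap(y+t\Omega)\ne\emptyset\}.\tag{1}$$
Two particular cases are classical.

1. If $E=\{0\}$ and $M(0)=S$, then (1) is the minimal time function $T_{S,\Omega}$ of the fixed target $S$.
2. If $\Omega$ is the unit ball $\mathbb B_F$, then (1) is the distance to images $\Delta_M(x,y)=d(y,M(x))$.

Subdifferential formulas for fixed targets are given in [2–4], and moving targets are treated in [5]. Bounkhel [1] developed the convex theory of (1), both on and outside the graph. On the graph, zero is always a subgradient. Outside it, [1, Theorem 14] assumes that $\mathcal T_{M,\Omega}$ is lower semicontinuous (l.s.c.) and subdifferentiable at the reference point, and [1, Corollary 15] assumes calmness. Weak compactness of $\Omega$ gives lower semicontinuity ([1, Corollary 5]; see also [2, Proposition 3.5]), and the Brøndsted–Rockafellar theorem [6] then supplies subgradients. To our knowledge, it has not been asked whether, without compactness, these hypotheses are met anywhere.

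*If $\mathcal T_{M,\Omega}$ is finite somewhere outside $\operatorname{gph}M$, must it have a subgradient at some point outside $\operatorname{gph}M$?*

Put $\nu:=\dim E+\operatorname{codim}\operatorname{span}\Omega$, where the span is algebraic. We prove that whenever $\Omega$ is not weakly compact and $\nu=\infty$, the answer is negative for some closed convex process $M$, that is, some mapping whose graph is a closed convex cone. If $\Omega$ is also separable, lower semicontinuity can be made to fail at every point of the domain outside the graph. Together with two elementary positive results, this settles the question when $\dim E=\infty$ or $\Omega$ is symmetric. In particular, counterexamples for $\Delta_M$ exist with $E=\ell_2$ and any nonreflexive $F$, in its given norm.

Nowhere subdifferentiable l.s.c. convex functions are known in Fréchet spaces [6] and in incomplete normed spaces [7]; see also [8] for supportless sets and [9] for pairs of functions in Hilbert space. Our situation is different, because $\Omega$ is prescribed and no counterexample exists in a reflexive space. Indeed, our theorem implies James's weak compactness theorem [10] (Remark 10), and its proof builds on ideas from proofs of that theorem. Lemma 2 is a uniform version of the argument of James and Pryce [10, 11]. The alternative in Section 3 and the tree in Lemma 3 follow Hagler and Johnson [12], whose method Morillon [13] applied to James's theorem. Countable combinations of weak* cluster points also occur in Pfitzner's work [14]. The main new step is to build, from large families of functionals that do not attain their supremum, a single closed target that excludes all subgradients outside it.

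Section 2 fixes the notation. Section 3 constructs the functionals, and Section 4 proves the main theorem. Section 5 contains the application to duality gaps.

## 2. Notations and Preliminaries

We have
$$\mathcal T_{M,\Omega}=T_{\operatorname{gph}M,\{0\}\times\Omega},\tag{2}$$
and the span of $\{0\}\times\Omega$ has codimension $\nu$ in $E\times F$. We therefore work with one Banach space $X$, a nonempty closed bounded convex set $\Omega\subset X$, and a nonempty closed convex target $S\subset X$. The function $T:=T_{S,\Omega}$ is convex and vanishes exactly on $S$ [1, Corollary 2 and Lemma 3]. Its convex subdifferential $\partial T$ is empty outside $\operatorname{dom}T$. A function is l.s.c. at every point where it has a subgradient.

Replacing $\Omega$ by $c[0,1]\Omega$, with $c>0$, divides $T$ by $c$ and affects neither the span nor weak compactness. In the lemmas and proofs we thus assume that $0\in\Omega\subset\mathbb B_X$. Put $V:=\operatorname{span}\Omega$. For a bounded function $h$ on $\Omega$, write
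$$\sigma(h):=\sup_\Omega h,\qquad |h|_\Omega:=\sup_\Omega|h|.$$
The bounded operator $Q:\ell_1(\Omega)\to X$, $Qa=\sum_\omega a_\omega\omega$, maps the unit ball into $\Omega-\Omega$ and has range $V$. In particular, $V$ is closed if it has finite codimension.

We call $(f_n')$ a *convex subsequence* of $(f_n)$ if $f_n'\in\operatorname{co}\{f_i:i\ge n\}$ for all $n$. This relation is transitive. Given successive convex subsequences, their diagonal is a convex subsequence of the initial sequence and, apart from finitely many terms, of each of the others.

Our first lemma combines James's triangular sequences with a standard construction for operator ranges.

**Lemma 1.** *Assume that $\Omega$ is not weakly compact. There are $\theta\in(0,1)$, $f_n\in\mathbb B_{X^*}$, and $\omega_n\in\Omega$ such that*
$$f_n(\omega_m)=0\quad(m<n),\qquad f_n(\omega_m)>\theta\quad(m\ge n).\tag{3}$$
*If $V$ has infinite codimension, they can be chosen together with $e_n\in X$ and $e_n^*\in X^*$ satisfying, for all $m,n$,*
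$$f_n(e_m)=0,\quad e_n^*(e_m)=\delta_{nm},\quad\|e_n\|\le4^{-n},\quad|e_n^*|_\Omega\le\theta4^{-n-1}.\tag{4}$$

*Proof.* Take $\xi\in X^{**}\setminus X$ in the weak* closure of $\Omega$, and let $0<\theta<d(\xi,X)$. We proceed by induction, omitting $e_n,e_n^*$ if $V$ has finite codimension.

The distance from $\xi$ to the span of the previous vectors $\omega_m,e_m$ exceeds $\theta$. Hence some $f_n\in\mathbb B_{X^*}$ annihilates these vectors and satisfies $\xi(f_n)>\theta$. Choose $\omega_n\in\Omega$ with $f_i(\omega_n)>\theta$ for $i\le n$.

Let $W:=\bigcap_{i\le n}\ker f_i\cap\bigcap_{i<n}\ker e_i^*$. Take a finite dimensional subspace $L$ containing $e_1,\dots,e_{n-1}$ with $W+L=X$, and put
$$G:=\operatorname{cl}\big(\theta^{-1}4^{n+1}(\Omega-\Omega)+L\big).$$
If $G$ contained $4^{-n}\mathbb B_W$, it would contain $4^{-n}\mathbb B_W+L$, a neighborhood of zero. The operator $\ell_1(\Omega)\to X/L$ induced by $Q$ would then be almost open, hence onto, contrary to the assumption on $V$. So we can pick $e_n\in4^{-n}\mathbb B_W\setminus G$. Separation gives $e_n^*$ with $e_n^*(e_n)=1$ and $|e_n^*|\le1$ on $G$. This functional vanishes on $L$, and (4) follows. $\square$

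## 3. Functionals That Do Not Attain Their Supremum

In this section $\Omega$ is not weakly compact and $(f_n)$ is given by Lemma 1. Exactly one of the following cases occurs.

**(A)** Some convex subsequence of $(f_n)$ converges pointwise on $\Omega$.

**(B)** No convex subsequence of $(f_n)$ converges pointwise on $\Omega$.

If $\Omega$ is separable, a diagonal argument shows that (A) holds.

In case (A), let $(f_n')$ be such a sequence, let $w$ be one of its weak* cluster points, and put $v_n:=f_n'-w$. Since $w(\omega_m)=0$ for all $m$, we have
$$\|v_n\|\le2,\qquad v_n\to0\text{ pointwise on }V,\qquad v_n(\omega_m)\ge0,\qquad\liminf_m v_n(\omega_m)\ge\theta.\tag{5}$$
These properties pass to every convex subsequence $(u_n)$ of $(v_n)$, and also to the associated sequence
$$g_k:=\sum_{i\ge k}2^{k-i-1}u_i.\tag{6}$$

**Lemma 2.** *Assume (A). Let $H\subset X^*$ be nonempty, convex, and totally bounded for $|\cdot|_\Omega$, with $|h|_\Omega\le\theta/4$ on $H$. There is a convex subsequence $(u_n)$ of $(v_n)$ such that every $f\in\mathcal A:=H+\operatorname{co}\{g_k:k\ge1\}$ satisfies $\sigma(f)>0$ and has the following property. If $n\ge1$, $\omega\in\Omega$, and $u_i(\omega)\le\theta/8$ for all $i>n$, then*
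$$f(\omega)\le(1-\gamma_n)\sigma(f),\qquad\text{where }\gamma_n:=2^{-n}\theta/24.\tag{7}$$

*Proof.* The space $Y:=\operatorname{span}(H\cup\{v_n:n\ge1\})$ is separable for $|\cdot|_\Omega$. For a convex subsequence $(u_n)$, write $U_n:=\overline{\operatorname{co}}\{u_i:i\ge n\}$.

Fix $(f,s)\in Y\times[0,1]$ and put $\psi(u):=\sigma(f+su)$. The numbers $m_n:=\inf_{U_n}\psi$ increase to a finite limit $m$. Choose $u_n'\in\operatorname{co}\{u_i:i\ge n\}$ with $\psi(u_n')<m+1/n$. By convexity, $m_n\le\psi\le m+1/n$ on $\overline{\operatorname{co}}\{u_i':i\ge n\}$. Thus, after passing to a convex subsequence, the oscillation of $\psi$ on $U_n$ tends to zero.

A diagonal argument achieves this for a countable dense set of pairs $(f,s)$. Since $\sigma(f+su)$ is Lipschitz in $(f,s)$, uniformly for $\|u\|\le2$, the convergence then holds uniformly on totally bounded sets of pairs. Selecting a further subsequence recursively, we obtain
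$$|\sigma(f+su)-\sigma(f+su')|\le\theta4^{-n-1}\tag{8}$$
whenever $f\in H+\sum_{i<n}[0,1]u_i$, $s\in[0,1]$, and $u,u'\in U_n$.

Now let $f\in\mathcal A$. By (6), $f=h+\sum_i\mu_iu_i$, where $h\in H$, $\mu_i\ge0$, $\sum_i\mu_i=1$, and
$$\rho_n:=\sum_{i>n}\mu_i\ge2^{-n}\qquad(n\ge0).$$
From (5) and Fatou's lemma, $3\theta/4\le\sigma(f)\le3$. Put $q_n:=h+\sum_{i\le n}\mu_iu_i$ and write $f=q_n+\rho_nr_n$, where $r_n\in U_{n+1}$. The slopes
$$s_n:=\frac{\sigma(f)-\sigma(q_n)}{\rho_n}$$
satisfy $s_0\ge\theta/2$. By (8) and convexity,
$$\sigma(q_n)\le\sigma(q_{n-1}+\mu_nr_{n-1})+\theta4^{-n-1}\le\frac{\rho_n}{\rho_{n-1}}\sigma(q_{n-1})+\frac{\mu_n}{\rho_{n-1}}\sigma(f)+\theta4^{-n-1}.$$
Hence $s_n\ge s_{n-1}-\theta2^{-n-2}$, and so $s_n\ge\theta/4$ for all $n$. For $\omega$ and $n$ as in the statement,
$$f(\omega)\le\sigma(q_n)+\rho_n\theta/8\le\sigma(f)-\rho_n\theta/8\le\sigma(f)-2^{-n}\theta/8.$$
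Since $\sigma(f)\le3$, this gives (7). $\square$

In case (B), we obtain a family of functionals whose combinations have exactly computable suprema.

**Lemma 3.** *Assume (B), and let $Y$ be a separable subspace of $\ell_\infty(\Omega)$. There are a $1$-Lipschitz function $\kappa:Y\to\mathbb R$ with $\kappa(0)>0$ and nonempty sets $K_\tau\subset\overline{\operatorname{co}}^{\,w^*}\{f_n:n\ge1\}$, indexed by $\tau\in\{0,1\}^{\mathbb N}$, with the following properties.*

1. *If $\tau_n\to\tau$ and $w_n\in K_{\tau_n}$, then every weak\* cluster point of $(w_n)$ belongs to $K_\tau$.*
2. *Let $(\tau_d)_{d\in D}$ be countably many distinct points and let $w_d\in K_{\tau_d}$. If $h\in Y$ and $a\in\ell_1(D)$ satisfies $\sum_da_d^+=\sum_da_d^-=1$, then*
$$\sigma\Big(h+\sum_da_dw_d\Big)=\kappa(h).\tag{9}$$

*Proof.* For a bounded sequence $\mathbf g=(g_n)$ in $X^*$, put
$$\kappa_{\mathbf g}(h):=\sup_{\omega\in\Omega}\Big[h(\omega)+\limsup_ng_n(\omega)-\liminf_ng_n(\omega)\Big].$$
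This is $1$-Lipschitz in $h$, ignores finitely many terms, and does not increase on passing to a convex subsequence.

Let $(h_l)$ be a sequence each of whose tails is dense in $Y$. Starting from $(f_n)$, choose successive convex subsequences, the $l$th of which minimizes $\kappa_{\mathbf g}(h_l)$ to within $1/l$ among the convex subsequences of its predecessor. Let $\mathbf f'=(f_n')$ be the diagonal and put $\kappa:=\kappa_{\mathbf f'}$. Every convex subsequence $\mathbf g$ of $\mathbf f'$ satisfies $|\kappa_{\mathbf g}(h_l)-\kappa(h_l)|\le1/l$. Hence $\kappa_{\mathbf g}=\kappa$ on $Y$. By (B), $\kappa(0)>0$.

We construct infinite sets $I_s\subset\mathbb N$, indexed by finite binary words, with $I_{s0},I_{s1}\subset I_s$ and the following property. For each $l$, each $i\le l$, and each set $P$ of words of length $l$, some $\omega\in\Omega$ satisfies
$$h_i(\omega)+f_n'(\omega)-f_{n'}'(\omega)\ge\kappa(h_i)-1/l\tag{10}$$
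whenever $n\in I_s$, $n'\in I_{s'}$, and $s\in P$, $s'\notin P$ have length $l$.

Start with $I_\emptyset=\mathbb N$, and initially let each of the $m=2^l$ sets of level $l$ equal its predecessor. Since (10) survives shrinking, it suffices to treat one pair $(i,P)$. Let $g_k$ be the mean of the $m$ functionals $f'_{n_s(k)}$, where $n_s(k)$ is the $k$th element of $I_s$. This defines a convex subsequence of $\mathbf f'$. Given $\eta>0$, we can therefore find $\omega\in\Omega$ with
$$h_i(\omega)+\limsup_kg_k(\omega)-\liminf_kg_k(\omega)>\kappa(h_i)-\eta.$$
Let $\alpha$ and $\beta$ be the lower and upper limits of $f_n'(\omega)$. Since $h_i(\omega)+\beta-\alpha\le\kappa(h_i)$, we have $\limsup_kg_k(\omega)>\beta-\eta$ and $\liminf_kg_k(\omega)<\alpha+\eta$. Consequently each $I_s$ contains infinitely many $n$ with $f_n'(\omega)>\beta-m\eta$, and infinitely many with $f_n'(\omega)<\alpha+m\eta$. Keep the former if $s\in P$ and the latter otherwise. Then (10) holds provided $(2m+1)\eta\le1/l$.

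Define
$$K_\tau:=\bigcap_l\operatorname{cl}_{w^*}\{f_n':n\in I_{\tau|l},\ n\ge l\}.$$
These sets are nonempty by compactness, and they satisfy assertion 1. For assertion 2, write
$$h+\sum_da_dw_d=\sum_{d,d'}a_d^+a_{d'}^-\,(h+w_d-w_{d'}).\tag{11}$$
The $w_d$ are cluster points of $\mathbf f'$, so each $h+w_d-w_{d'}$ is at most $\kappa(h)$ on $\Omega$. This gives one inequality in (9).

For the other, fix a finite set $D_0\subset D$ and $\varepsilon>0$. Take $l>1/\varepsilon$ so large that the words $\tau_d|l$, $d\in D_0$, are distinct and $|h-h_i|_\Omega<\varepsilon$ for some $i\le l$. Apply (10) with $P=\{\tau_d|l:d\in D_0,\ a_d>0\}$. At the resulting point, $h+w_d-w_{d'}\ge\kappa(h)-3\varepsilon$ for all $d,d'\in D_0$ with $a_d>0>a_{d'}$. The remaining functions in (11) are uniformly bounded, and their total weight tends to zero as $D_0$ exhausts $D$. This proves (9). $\square$

## 4. Subgradients at Points outside the Graph

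We first record the two situations in which subgradients exist. Both follow from classical convex analysis.

**Proposition 4.** *Assume either that $\Omega$ is weakly compact, or that $V$ has finite codimension and $\Omega$ has nonempty interior in $V$. For every nonempty closed convex $S$, the function $T$ is subdifferentiable on a dense subset of $\operatorname{dom}T\setminus S$.*

*Proof.* Since $S$ is closed, density in $\operatorname{dom}T$ suffices. In the first case the sets $\{T\le r\}=\bigcap_{t>r}(S-t\Omega)$, $r\ge0$, are closed. A proper l.s.c. convex function on a Banach space is subdifferentiable on a dense subset of its domain [6], which gives the conclusion.

In the second case, translate $S$ so that $0\in S$. The subspace $Z:=V+\operatorname{span}S$ is closed and contains $\operatorname{dom}T$. Choose $z_1,\dots,z_k\in S$ forming a basis of $Z$ modulo $V$. Then $T\le1$ on $\operatorname{co}\{0,z_1,\dots,z_k\}-\Omega$, which has nonempty interior in $Z$. Thus $T|_Z$ is subdifferentiable on the interior of its domain, a dense subset of that domain. The subgradients extend to $X$ by the Hahn–Banach theorem. $\square$

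In the next two propositions, $\Omega$ is not weakly compact, $V$ has infinite codimension, and both (3) and (4) are in force.

**Proposition 5.** *In case (A), there is a closed convex cone $S$ such that $\operatorname{dom}T\ne S$ and $T$ is l.s.c. at no point of $\operatorname{dom}T\setminus S$.*

*Proof.* The functionals $v_n$ annihilate every $e_m$. Hence the closed subspace $X_0:=\{z:v_n(z)\to0\}$ contains $V$ and all the $e_m$. Let $k\mapsto j(k)$ take each positive integer value infinitely often, and put
$$h_k:=e_k^*+\theta2^{-j(k)-3}v_{j(k)}.$$
Lemma 2 applies to $H:=\operatorname{co}\{\pm h_k:k\ge1\}$. With the resulting $u_i$ and $g_k$, we have $h_k(e_m)=\delta_{km}$, $g_k(e_m)=0$, and $g_k\to0$ pointwise on $X_0$. Define
$$S_N:=\{z\in X_0:|h_k(z)|\le g_k(z)\text{ for }k\le N\},\qquad S:=\bigcap_NS_N.\tag{12}$$
Then $S$ is a closed convex cone and $-\Omega\subset\operatorname{dom}T$. For large $m$ we have $g_1(-\omega_m)<0$, so $\operatorname{dom}T\ne S$.

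Fix $y\in\operatorname{dom}T\setminus S$ and put $r:=T(y)>0$. Note that $y\in X_0$.

*Step 1: the $u_i$ are constant on $S\cap(y+V)$.* If $z,z'$ belong to this set, then
$$|h_k(z-z')|\le g_k(z)+g_k(z')\to0.$$
Also $e_k^*(z-z')\to0$ by (4). Letting $k\to\infty$ with $j(k)=j$ gives $v_j(z-z')=0$ for every $j$. Hence $u_i(z-z')=0$ for every $i$.

*Step 2: all the sets $S_N$ can be reached in a common time $s<r$.* Suppose that $z=y+t\omega\in S$, with $\omega\in\Omega$ and $t\ge r$. By Step 1, the null sequence $(u_i(z-y))_i$ is independent of $z$. So there is an $n$, independent of $z$, such that $u_i(\omega)\le\theta/8$ for all $i>n$. We now fix $z$, with $t$ sufficiently close to $r$, and a number $s$ with $(1-\gamma_n)t<s<r$. By (7),
$$f(z-y)<s\,\sigma(f)\qquad(f\in\mathcal A).\tag{13}$$
For each $N$, some $p_N\in s\Omega$ satisfies the $2N$ inequalities
$$(g_k\pm h_k)(p_N)\ge(g_k\pm h_k)(z-y)\qquad(k\le N).$$
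Otherwise, separation in $\mathbb R^{2N}$ would give a convex combination of the $g_k\pm h_k$ violating (13). Since $z\in S$, it follows that $y+p_N\in S_N$.

*Step 3: making all the $g_k$ nonnegative.* Fix $\varepsilon>0$ with $s':=s+8\varepsilon/\theta<r$, and fix $N$. Choose $N=N_1<N_2<\cdots$ so that $|g_k(y+p_{N_i})|\le\varepsilon$ for $k>N_{i+1}$. For a given $k$, the inequality $g_k(y+p_{N_i})\ge-\varepsilon$ fails for at most one $i$, and all these values are at least $-2(\|y\|+s)$. The mean $p\in s\Omega$ of sufficiently many $p_{N_i}$ therefore satisfies
$$y+p\in S_N,\qquad g_k(y+p)\ge-2\varepsilon\quad(k\ge1).$$
Put $k_0=0$ and choose $N\le k_1<k_2<\cdots$ so that $g_k(y+p)\ge-2^{2-i}\varepsilon$ for $k>k_{i-1}$. By (5), there are indices $m_i$ with $g_k(\omega_{m_i})\ge\theta/2$ for $k\le k_i$. Set
$$q:=\frac{8\varepsilon}{\theta}\sum_{i\ge1}2^{-i}\omega_{m_i}\in\frac{8\varepsilon}{\theta}\,\Omega.$$
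Since every $g_k(\omega_m)$ is nonnegative, $g_k(q)\ge2^{2-i}\varepsilon$ for $k_{i-1}<k\le k_i$. Moreover $q\in S_N$, because $|h_k|_\Omega\le\theta/4$ and $N\le k_1$. Thus $z':=y+p+q$ satisfies
$$z'\in S_N\cap(y+s'\Omega),\qquad g_k(z')\ge0\quad(k\ge1).\tag{14}$$

*Step 4: returning to $S$.* Since $z'=z+p+q-t\omega$ and $|h_k(z)|\le g_k(z)$, we have $|h_k(z')|\le c:=2\|z\|+r+t$. The constant $c$ depends on neither $k$ nor $N$. Put
$$d_N:=\sum_{k>N}h_k(z')e_k\in X_0,\qquad\|d_N\|\le c\,4^{-N}.$$
Subtracting $d_N$ from $z'$ changes none of the $g_k$, leaves $h_k$ unchanged for $k\le N$, and makes $h_k$ zero for $k>N$. By (14), $z'-d_N\in S$. Consequently $T(y-d_N)\le s'<r$ for every $N$, although $d_N\to0$. $\square$

**Proposition 6.** *In case (B), there is a closed subspace $S$ such that $\operatorname{dom}T\ne S$ and $\partial T(y)=\emptyset$ for all $y\notin S$.*

*Proof.* Apply Lemma 3 to the closed span $Y$ of the functions $e_i^*|_\Omega$, and put $\kappa_0:=\kappa(0)$. Choose distinct points $\tau_{j,n}$, for $j\ge1$ and $n\ge0$, with $\tau_{j,n}\to\tau_{j,0}$ as $n\to\infty$. For $n\ge1$ pick $w_{j,n}\in K_{\tau_{j,n}}$. Let $w_{j,0}\in K_{\tau_{j,0}}$ be a weak* cluster point of $(w_{j,n})_{n\ge1}$. All these functionals annihilate every $e_m$.

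Let $i\mapsto(j(i),n(i))$ take each value in $\mathbb N^2$ infinitely often, with $n(i)\le i$. Define
$$\varphi_i:=\kappa_0e_i^*+w_{i,0}-\sum_{n\ge1}2^{-n}w_{i,n}+i\,(w_{j(i),n(i)}-w_{j(i),1}),\qquad S:=\bigcap_i\ker\varphi_i.\tag{15}$$
If $z\in S\cap V$, divide the equation $\varphi_i(z)=0$ by $i$ and let $i\to\infty$ with $(j(i),n(i))=(j,n)$. This gives $w_{j,n}(z)=w_{j,1}(z)$ for $n\ge1$. Passing to the cluster point yields
$$w_{j,n}(z)=w_{j,0}(z)\qquad(z\in S\cap V,\ j,n\ge1).\tag{16}$$
By (9), $\sigma(w_{1,1}-w_{1,0})=\kappa_0>0$. Hence $-\Omega\not\subset S$, and $\operatorname{dom}T\ne S$.

Suppose that $y\notin S$ and $-z^*\in\partial T(y)$, and put $r:=T(y)\in(0,\infty)$. Since $T$ is invariant under translation by $S$, the functional $z^*$ vanishes on $S$. The relations $T(y-\omega)\le r+1$ for $\omega\in\Omega$ and $T(0)=0$ give $\sigma(z^*)\le1$ and $z^*(y)\le-r$. Choose $p_m\in\Omega$ and $t_m\to r$ with $y+t_mp_m\in S$. Then $z^*(p_m)\ge r/t_m$, so
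$$z^*(p_m)\to1=\sigma(z^*).\tag{17}$$

For $\omega\in\Omega$ we have $\varphi_i(\omega)=O(i)$ and $\omega-\kappa_0^{-1}\sum_i\varphi_i(\omega)e_i\in S$. Hence, on $\Omega$,
$$z^*=\sum_ib_i\varphi_i=h+\sum_da_dw_d,$$
where $b_i:=z^*(e_i)/\kappa_0=O(4^{-i})$ and $h:=\kappa_0\sum_ib_ie_i^*\in Y$. The coefficients $a_d$ obtained from (15) are absolutely summable and have sum zero. We have $a_{j,0}=b_j$ and, for $n\ge2$,
$$a_{j,n}=-2^{-n}b_j+\sum_{i:\,(j(i),n(i))=(j,n)}ib_i=-2^{-n}\big(b_j+o(1)\big)\quad(n\to\infty),\tag{18}$$
because the sum involves only indices $i\ge n$. By (17), we can fix $j$ with $b_j\ne0$. Then $a_{j,0}$ and $a_{j,n}$ have opposite signs for all large $n$.

Let $\lambda:=\sum_da_d^+=\sum_da_d^->0$. Since $|b_i|\le\lambda$ for all $i$, (4) gives $|h/\lambda|_\Omega\le\kappa_0/4$. By (9), $\sigma(z^*/\lambda)=\kappa(h/\lambda)$. By (11), $z^*/\lambda$ is an average, with positive weights, of the functions
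$$h/\lambda+w_d-w_{d'}\qquad(a_d>0>a_{d'}).$$
Each of them is at most $\kappa(h/\lambda)$ on $\Omega$, so by (17) each tends to $\kappa(h/\lambda)$ along $(p_m)$. For all large $n$ we obtain
$$\liminf_m|(w_{j,n}-w_{j,0})(p_m)|\ge\kappa(h/\lambda)-|h/\lambda|_\Omega\ge\kappa_0/2.$$
But $t_mp_m-t_1p_1\in S\cap V$. Thus (16) implies
$$|(w_{j,n}-w_{j,0})(t_1p_1)|\ge r\kappa_0/2$$
for all large $n$. This is impossible, since $w_{j,0}$ is a weak* cluster point of $(w_{j,n})_n$. $\square$

We can now state the main result.

**Theorem 7.** *Let $E$ and $F$ be real Banach spaces, let $\Omega\subset F$ be nonempty, closed, bounded, and convex, and put $\nu=\dim E+\operatorname{codim}\operatorname{span}\Omega$.*

1. *Assume either that $\Omega$ is weakly compact, or that $\nu<\infty$ and $\Omega$ has nonempty interior in its span. For every $M$ with nonempty closed convex graph, $\mathcal T_{M,\Omega}$ is subdifferentiable on a dense subset of $\operatorname{dom}\mathcal T_{M,\Omega}\setminus\operatorname{gph}M$.*
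2. *Assume that $\Omega$ is not weakly compact and $\nu=\infty$. There is a closed convex process $M:E\rightrightarrows F$ with $\operatorname{dom}\mathcal T_{M,\Omega}\ne\operatorname{gph}M$ and*
$$\partial\mathcal T_{M,\Omega}(x,y)=\emptyset\qquad\text{for all }(x,y)\notin\operatorname{gph}M.\tag{19}$$
3. *If $\Omega$ is also separable in assertion 2, then $M$ can be chosen so that $\mathcal T_{M,\Omega}$ is l.s.c. at no point of $\operatorname{dom}\mathcal T_{M,\Omega}\setminus\operatorname{gph}M$.*

*Proof.* Use (2) with $X=E\times F$. Assertion 1 is Proposition 4. For assertion 2, let $\operatorname{gph}M$ be the set $S$ of Proposition 5 or Proposition 6, according as (A) or (B) holds. Separability implies (A), which proves assertion 3. $\square$

**Corollary 8.** *In the setting of Theorem 7, assume that $\dim E=\infty$ or $\Omega=-\Omega$. The following are equivalent.*

1. *Whenever $M$ has closed convex graph and $\operatorname{dom}\mathcal T_{M,\Omega}\ne\operatorname{gph}M$, the function $\mathcal T_{M,\Omega}$ has a subgradient at some point outside the graph.*
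2. *$\Omega$ is weakly compact or $\nu<\infty$.*

*Proof.* If $\Omega$ is symmetric and $\nu<\infty$, then its span is closed, and $\Omega$ is a neighborhood of zero in that span by Baire's theorem. The equivalence now follows from Theorem 7. $\square$

Taking $E=\{0\}$ gives the classification for fixed targets and symmetric dynamics. Taking $\Omega=\mathbb B_F$ gives the following statement about the distance to images.

**Corollary 9.** *There is a closed convex process $M:E\rightrightarrows F$ such that $\operatorname{dom}\Delta_M\ne\operatorname{gph}M$ and $\Delta_M$ has no subgradient outside $\operatorname{gph}M$ if and only if $\dim E=\infty$ and $F$ is nonreflexive. If $F$ is also separable, $M$ can be chosen so that $\Delta_M$ is l.s.c. at no point $(x,y)$ with $0<\Delta_M(x,y)<\infty$.*

**Remark 10.** Theorem 7 contains James's theorem. Suppose that every functional attains its supremum on $\Omega$, and let $y\in\operatorname{dom}T\setminus S$. By the Bishop–Phelps theorem, there are $f\in X^*$ and $z_0\in S$ with $f(y)<f(z_0)=\min_Sf$. Then $\sigma(f)>0$, so we may assume that $\sigma(f)=f(\omega_0)=1$ for some $\omega_0\in\Omega$. The inequality $T\ge f(z_0)-f$ holds everywhere, with equality at $z_0-\omega_0\notin S$. Thus $T$ has a subgradient outside $S$. Assertion 2, with $E=\ell_2$, forces $\Omega$ to be weakly compact.

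**Remark 11.** Empty values cannot always be avoided in (19). If $0\in\operatorname{int}\Omega$ and all values of $M$ are nonempty, the Robinson–Ursescu theorem makes $\mathcal T_{M,\Omega}$ continuous. On the other hand, if $\operatorname{span}\Omega$ has infinite codimension in $F$, the case $E=\{0\}$ shows that $M$ can be taken constant, with nonempty values.

Two points remain undecided here. We do not know whether separability can be removed from assertion 3 of Theorem 7. Nor does the theorem cover sets $\Omega$ that are not weakly compact and have empty interior in their span when $\nu<\infty$; such sets are necessarily nonsymmetric.

## 5. Application: Duality Gaps in Best Approximation

Let $(a_k)$ be a sequence in $F^*$. For $y\in F$, consider the problem
$$(\mathcal P_y)\qquad\text{minimize }\|z-y\|\quad\text{subject to }a_k(z)\ge0\quad(k\ge1).$$
Let $C$ be its feasible set and $C_N$ the solution set of the first $N$ inequalities. The optimal value is $T_{C,\mathbb B_F}(y)=d(y,C)$. The Lagrangian dual, with finitely supported multipliers, has the value
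$$D(y):=\sup\{-f(y):f\in\operatorname{cone}\{a_k\},\ \|f\|\le1\}=\lim_Nd(y,C_N),\tag{20}$$
where the last equality follows from the Farkas lemma.

The role of reflexivity in such formulas is known; see [15] for convergence of distance functions and [16] for infinite inequality systems. In [17, Example 3], a linear program with a gap is constructed in each nonreflexive dual space. The next theorem gives one system with a gap at all infeasible points, in every nonreflexive space and for its given norm.

**Theorem 12.** *A real Banach space $F$ is nonreflexive if and only if there is a sequence $(a_k)$ in $F^*$ such that $C\ne F$ and*
$$D(y)<d(y,C)\qquad\text{for every }y\notin C.\tag{21}$$
*In that case $C$ can be taken to be a closed subspace, and to be $\{0\}$ if $F$ is separable.*

*Proof.* If $F$ is reflexive, $\operatorname{cone}\{a_k\}$ is norm dense in the cone of functionals that are nonnegative on $C$. Hence $D(y)=d(y,C)$ for all $y$.

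Let $F$ be nonreflexive. We use Section 3 with $X=F$ and $\Omega=\mathbb B_F$, so that $\sigma$ is the dual norm.

*Case (A).* Put $h_j:=\theta2^{-j-3}v_j$. If $F$ is separable, take instead a total sequence $(h_j)$ with $\|h_j\|\le\theta2^{-j-2}$. Apply Lemma 2 to $H=\operatorname{co}\{\pm h_j\}$, and let $(a_k)$ enumerate all the functionals $g_i\pm h_j$. Since $g_i\to0$ pointwise, $C=\bigcap_j\ker h_j$. This is a proper subspace on which every $u_i$ vanishes.

Let $r:=d(y,C)>0$ and choose $n$ with $|u_i(y)|\le r\theta/8$ for $i>n$. For $z\in C$, apply (7) to $\omega=(z-y)/\|z-y\|$. We obtain
$$-f(y)\le(1-\gamma_n)\|z-y\|\,\|f\|\qquad(f\in\operatorname{cone}\{a_k\}).$$
Taking the infimum over $z$ gives $D(y)\le(1-\gamma_n)r$.

*Case (B).* Apply Lemma 3 with $Y=\{0\}$ and put $\kappa_0:=\kappa(0)$. Choose distinct points $\tau_0,\tau_n,\tau_{n,i}$ with $\tau_{n,i}\to\tau_n$ as $i\to\infty$ and $\tau_n\to\tau_0$. Pick $w_{n,i}\in K_{\tau_{n,i}}$. Let $w_n$ be a weak* cluster point of $(w_{n,i})_i$, and let $w_0$ be one of $(w_n)_{n\ge1}$. Put
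$$g:=\sum_{n\ge1}2^{-n}(w_n-w_0),$$
and let $(a_k)$ enumerate the functionals $g+2(w_d-w_{d'})$, with $d,d'\in\mathbb N^2$.

Write $o(z):=\sup_{d,d'\in\mathbb N^2}(w_d-w_{d'})(z)$. Then $|(w_n-w_0)(z)|\le o(z)$, and hence $|g(z)|\le o(z)$. A point $z$ is feasible exactly when $g(z)\ge2o(z)$, that is, when $o(z)=0$. Thus $C$ is a subspace annihilated by all $w_n-w_0$ and all $w_d-w_{d'}$. It is proper, since $\|g\|=\kappa_0>0$ by (9).

Let $r:=d(y,C)>0$. Each number $-(w_n-w_0)(y)$ is at most $r\kappa_0$, and these numbers have zero as a cluster point. Therefore $\gamma:=r\kappa_0+g(y)>0$. Any $f\in\operatorname{co}\{a_k\}$ has the form $g+p$, where $p$ is a finite combination of the $w_d$, $d\in\mathbb N^2$, whose coefficients sum to zero. By (9), $\|f\|=\kappa_0+\|p\|\le3\kappa_0$. Since $p$ vanishes on $C$,
$$-f(y)\le r\kappa_0-\gamma+r\|p\|=r\|f\|-\gamma\le\Big(r-\frac{\gamma}{3\kappa_0}\Big)\|f\|.$$
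Hence $D(y)<r$, which proves (21). $\square$
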